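\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\se}{\operatorname{se}}
\newcommand{\cv}{\operatorname{CV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\title{The exact range of efficiency of cross-validated estimation\\ in the skew normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The skew normal likelihood is irregular at both ends of the shape axis: its information matrix is singular at symmetry, and its maximiser can be infinite near the half-normal limit. Zhang and Wang (2024) tuned a penalised likelihood estimator by multifold cross-validation and obtained asymptotic efficiency at a fixed non-zero shape. We let the shape $\alpha_n$ depend arbitrarily on the sample size and prove that the cross-validated estimator is efficient if and only if $n^{-1/6}\ll|\alpha_n|\ll n$. The fitted density converges at the optimal Hellinger rate $n^{-1/2}$ uniformly over the whole family, normal and half-normal laws included. When $n^{-1/6}\ll|\alpha_n|\ll1$, cross-validation selects no penalty at all with probability tending to one. At symmetry we identify the limiting probability of estimating the shape as exactly zero. It is less than one for every number of folds, and at most $0.82$ for ten folds.
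\end{abstract}

\section{Introduction}

The skew normal family of \citet{Az85} describes asymmetric data by adding a shape parameter $\alpha$ to the normal law. In applications the fitted shape is often very small or very large. For example, in the drug sensitivity study of \citet{ZW24}, which used 111 cell lines, one group of drugs has fitted shapes centred at $-0.43$ and another at $-27.8$. An approximation derived for a fixed non-zero $\alpha$ need not describe either group.

Each extreme has its own difficulty. At $\alpha=0$ the Fisher information is singular, and the maximum likelihood estimator (MLE) of $\alpha$ converges at the rate $n^{-1/6}$ \citep{RCBR00,Ch05,HL14}. For large $|\alpha|$ the MLE is often infinite. \citet{AA13} prevented this by a maximum penalised likelihood estimator (MPLE) with a fixed penalty coefficient $\lambda$. \citet{ZW24} proposed to choose $\lambda$ by $K$-fold cross-validation. Their main result, Theorem 3.1, concerns a fixed $\alpha\neq0$ and an estimator assumed to lie in a given neighbourhood. It states that the selected coefficient is $o_p(\sqrt n)$ and that the estimator attains the Cram\'er--Rao bound. For $\alpha=0$ they showed that the criterion is flat for large $\lambda$, and argued that suitable tuning recovers $\alpha=0$ with probability tending to one.

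General limit theory for cross-validated estimators in fixed dimension includes \citet{DHH26} for smooth estimating equations, \citet{CD25} for the $K$-fold lasso, and \citet{AKW26} for leave-one-out tuning under local alternatives. This work concerns regular models. It does not cover an information matrix that degenerates, or a density that develops a jump, as $n$ grows.

Our contributions are three-fold. Firstly, we find the exact range of validity of the efficiency theorem: it holds if and only if $n^{-1/6}\ll|\alpha_n|\ll n$. All maximisations are global, so no localisation is assumed. Secondly, we prove that the fitted density converges at the optimal rate uniformly over the entire family, including the two regions in which efficiency fails. Thirdly, we describe what cross-validation does near symmetry. It switches the penalty off when $n^{-1/6}\ll|\alpha_n|\ll1$, and it misses exact symmetry with a probability that does not vanish.

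Several of our tools are known. The cubic reparametrisation at symmetry comes from the papers on singular information cited above. It turns a quadratic penalty on the shape into a bridge penalty with exponent $2/3$, and the local limit of bridge estimators for a given $\lambda$ is due to \citet{KF00}. Our global likelihood bound follows the entropy method of \citet{WS95} and \citet{VW96}. The failure of cross-validation to select a smaller true model consistently is classical in regular models \citep{St77,Sh93,Zh93}. The additional work here is an entropy bound that is uniform from the normal to the half-normal law, and an analysis of the criterion along the whole penalty path in each regime.

Section 2 defines the estimator and Section 3 states the results. Section 4 evaluates the limiting probabilities, and Section 5 contains a discussion. All proofs are in the Appendix.

\section{Methodology}

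We recall the model, introduce one coordinate system for each irregular region, and define the cross-validated MPLE.

\subsection{Location-scale model}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $b=\sqrt{2/\pi}$. As in \citet{ZW24}, write $\alpha=\sinh\theta$, $\delta=\tanh\theta$ and $\sigma=e^\eta$. The skew normal density is
\[
f_\psi(y)=\frac2\sigma\,\phi\Big(\frac{y-\xi}\sigma\Big)\,\Phi\Big(\alpha\,\frac{y-\xi}\sigma\Big),\qquad \psi=(\xi,\eta,\theta).
\]
Its mean is $\mu=\xi+b\sigma\delta$ and its log standard deviation is $\nu=\eta+\frac12\log(1-b^2\delta^2)$. For $\theta=\pm\infty$ we replace the last factor by $1\{\pm(y-\xi)\ge0\}$, which gives the half-normal laws. The parameter space is $\Psi=\R^2\times[-\infty,\infty]$. The Hellinger distance is $H(\psi,\psi')=\|f_\psi^{1/2}-f_{\psi'}^{1/2}\|_{L^2}$.

\subsection{Two reparametrisations}

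For bounded $\theta$ we use the \emph{central coordinates} $(\mu,\nu,g)$, where $g=\theta^3$. They are a variant of the centred parametrisation of \citet{Az85}. At symmetry the information for $g$ is $c_*^2$, where
\[
c_*=\frac{4-\pi}{\sqrt{3\pi^3}}\approx0.089 .
\]
For $1\le\theta\le\infty$ we use the \emph{edge coordinates} $(\xi,\eta,s)$, where $s=\sigma/\alpha\ge0$. Here $s$ is the width of the layer around $\xi$ in which the skewing factor $\Phi((y-\xi)/s)$ rises from zero to one.

\subsection{Maximum penalised likelihood estimation}

For an i.i.d.\ sample $y_1,\dots,y_n$, put $L(\psi)=\sum_i\log f_\psi(y_i)$ and
\[
\hat\psi_\lambda\in\arg\max_{\psi\in\Psi}\{L(\psi)-\lambda\pen(\theta)\},
\]
with $\pen(\pm\infty)=\infty$ and $0\cdot\infty=0$. Thus $\hat\psi_0$ is the MLE. We assume throughout:
\begin{itemize}
\item[(C)] The penalty is even and twice continuously differentiable, with $\pen(0)=0$, $\pen''(0)=2$ and $\pen'(\theta)>0$ for $\theta>0$. For some $C<\infty$ and all $1\le\theta\le\theta'$,
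\[
|\pen''(\theta)|\le C\pen'(\theta),\qquad \pen'(\theta)\le C\pen'(\theta').
\]
\end{itemize}
This covers all three penalties of \citet{ZW24}: the hyperbolic penalty $\alpha^2$, the ridge penalty $\theta^2$, and the log-Cauchy penalty, normalised as $c_2^{-1}\log(1+c_2\alpha^2)$. Their condition C1 does not require a non-zero derivative, but some such requirement is needed to bound the selected coefficient. If the penalty vanishes near the true $\theta$, then with probability tending to one the fits do not depend on $\lambda$.

\subsection{Multifold cross validation}

Fix $K\ge2$ and $\omega_0>0$. Split the indices, independently of the data, into folds $[1],\dots,[K]$ whose sizes differ by at most one. Let $L_j$ be the log-likelihood of fold $j$, and let $L_{-j}=L-L_j$. The training fit $\hat\psi_{-j,\lambda}$ maximises $L_{-j}-\lambda\pen$ over $\Psi$. If it is not unique, we take a maximiser with the largest $L_j$. Define
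\[
\cv(\lambda)=-\frac1K\sum_{j=1}^KL_j(\hat\psi_{-j,\lambda}),\qquad
\lambda_{cv}\in\arg\min_{0\le\lambda\le\omega_0n}\cv(\lambda),\qquad
\hat\psi=\hat\psi_{\lambda_{cv}} .
\]
These extrema exist once each training set contains two distinct values. Indeed, the log-likelihoods are upper semicontinuous, and $f_\psi$ is at most twice the $N(\xi,\sigma^2)$ density. The sets of maximisers therefore have a compact graph over $[0,\omega_0n]$, and $\cv$ is lower semicontinuous. Remaining ties are broken by any measurable rule that is equivariant under changes of location and scale.

\section{Asymptotic theory}

The sample of size $n$ is drawn from $f_{\psi_n}$, where $\psi_n\in\Psi$ is an arbitrary sequence. A subscript $n$ marks the true value of a parameter, and a hat marks its value at $\hat\psi$. Our first result places no restriction on $\psi_n$.

\begin{proposition}\label{p:rate}
For every sequence $\psi_n\in\Psi$,
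\[
H(\hat\psi,\psi_n)+\max_{j}H(\hat\psi_{-j,\lambda_{cv}},\psi_n)=O_p(n^{-1/2}).
\]
In particular, $\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{\psi\in\Psi}P_\psi\{\sqrt n\,H(\hat\psi,\psi)>M\}=0$.
\end{proposition}

No estimator has a better uniform rate, even in the normal submodel. Lemmas \ref{l:central} and \ref{l:edge} convert the proposition into rates for the parameters. For bounded $\theta_n$ we have $\hat\theta-\theta_n=O_p(\min\{n^{-1/6},n^{-1/2}\theta_n^{-2}\})$. For $|\alpha_n|\to\infty$, both $(\hat\xi-\xi_n)/\sigma_n$ and $1/\hat\alpha-1/\alpha_n$ are $O_p\{(n|\alpha_n|)^{-1/2}+n^{-1}\}$.

Suppose now that $0<|\alpha_n|<\infty$, so that the information matrix $I(\psi_n)$ of one observation is invertible. For $\chi\in\{\xi,\mu,\eta,\theta\}$ the Cram\'er--Rao bound is
\[
\se_n(\chi)^2=\nabla\chi(\psi_n)^T\{nI(\psi_n)\}^{-1}\nabla\chi(\psi_n).
\]
We call $\hat\psi$ \emph{efficient along $\psi_n$} if $(\hat\chi-\chi_n)/\se_n(\chi)$ converges in law to $N(0,1)$ for each of these four parameters. Put
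\[
\epsilon_n=n^{-1/2}\big(\alpha_n^{-2}+|\alpha_n|^{1/2}\big).
\]

\begin{theorem}\label{t:main}
Let $0<|\alpha_n|<\infty$. The cross-validated MPLE is efficient along $\psi_n$ if and only if
\begin{equation}\label{range}
n^{1/6}|\alpha_n|\to\infty\qquad\text{and}\qquad|\alpha_n|/n\to0 .
\end{equation}
Under \eqref{range} the following also hold.
\begin{enumerate}
\item[(i)] We have $\se_n(\theta)\asymp\epsilon_n\to0$ and $\lambda_{cv}|\pen'(\theta_n)|=O_p(1)$.
\item[(ii)] Each $\hat\chi$ differs from the MLE of $\chi$ by $O_p\{\epsilon_n\se_n(\chi)\}$, and
\[
\hat\chi-\chi_n=\nabla\chi(\psi_n)^T\{nI(\psi_n)\}^{-1}\nabla L(\psi_n)+o_p\{\se_n(\chi)\}.
\]
\item[(iii)] If $\alpha_n\to0$, then $P(\lambda_{cv}=0)\to1$.
\end{enumerate}
\end{theorem}

For a constant sequence, (i) and (ii) contain the conclusions of Theorem 3.1 of \citet{ZW24}. For the hyperbolic penalty and $|\alpha_n|\to\infty$, part (i) reads $\lambda_{cv}=O_p(\alpha_n^{-2})$. The upper restriction in \eqref{range} is a property of the model: the proof shows that without it no location equivariant estimator of $\xi$ is efficient. Part (iii) arises because $\theta^2=|g|^{2/3}$ is concave on each side of zero. A small penalty then moves the training fits further apart, and cross-validation detects the added variability.

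It remains to describe the window $\alpha_n=O(n^{-1/6})$. For $t\ge0$ let
\[
\T_t(x)=\arg\min_{v\in\R}\big\{\tfrac12(v-x)^2+t|v|^{2/3}\big\},\qquad \beta(t)=2(2t/3)^{3/4}.
\]
This set is $\{0\}$ for $|x|<\beta(t)$, is $\{0,x/2\}$ for $|x|=\beta(t)$, and is a single non-zero point for $|x|>\beta(t)$. Given $h\in\R$, let $X_1,\dots,X_K$ be independent normal variables with mean $h$ and variance $K$, and put
\[
Z=\frac1K\sum_jX_j,\qquad x_j=\frac1{K-1}\sum_{k\ne j}X_k .
\]
Call $T\in\R^K$ \emph{admissible} if there is a $t\ge0$ with $T_j\in\T_t(x_j)$ for all $j$. Define
\[
G(T)=\sum_j(T_j^2-2T_jX_j),\qquad m=\min\{G(T):T\ne0\text{ admissible}\},\qquad p_K(h)=P(m>0).
\]
The admissible vectors will be the limits of the training fits, and $G$ the limit of the rescaled criterion. Let $F_{K,h}$ denote the distribution function of the non-central $F$ law with $(1,K-1)$ degrees of freedom and non-centrality $h^2$.

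\begin{proposition}\label{p:limit}
For all $K\ge2$ and $h\in\R$ we have $P(m=0)=0$ and
\[
0<F_{K,h}\Big(\frac{4K-3}{3(K-1)}\Big)\le p_K(h)\le F_{K,h}\Big(\frac{2K-1}{K-1}\Big)<1 .
\]
Moreover $p_2(0)=\frac12+\frac2\pi\arctan\frac14$, and $p_K(h)\to P\{|N(h,1)|\le\sqrt2\}$ as $K\to\infty$.
\end{proposition}

\begin{theorem}\label{t:zero}
Suppose that $c_*\sqrt n\,\theta_n^3\to h\in\R$. Exact symmetry, $\theta_n=0$, is allowed.
\begin{enumerate}
\item[(i)] If $\lambda_n$ is deterministic and $\lambda_n/(c_*^2n)^{1/3}\to t\in[0,\infty]$, then $P(\hat\theta_{\lambda_n}=0)\to P\{|Z|\le\beta(t)\}$.
\item[(ii)] For any choice of the minimiser $\lambda_{cv}$,
\[
0<\liminf_nP(\hat\theta=0)\le\limsup_nP(\hat\theta=0)\le p_K(h).
\]
\item[(iii)] If $\lambda_{cv}$ is the largest minimiser, then $P(\hat\theta=0)\to p_K(h)$.
\end{enumerate}
\end{theorem}

For the global maximiser, the critical order of $\lambda$ is therefore $n^{1/3}$. This is smaller than the order $n^{1/2}$ in Proposition 3.2 of \citet{ZW24}. The flat part of the criterion found in their Theorem 3.2 is its global minimum only with limiting probability $p_K(0)<1$.

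\section{Numerical results}

The table evaluates Proposition \ref{p:limit} at $h=0$. The entries come from the closed forms of Student's distribution function, and no simulation is involved.
\begin{center}
\begin{tabular}{lccc}
\hline
Number of folds $K$ & 2 & 5 & 10\\
\hline
Lower bound for $p_K(0)$ & 0.580 & 0.700 & 0.728\\
Upper bound for $p_K(0)$ & 0.667 & 0.792 & 0.820\\
\hline
\end{tabular}
\end{center}
The exact value for two folds is $0.656$. The limit as $K\to\infty$ is $0.843$, which is the limiting probability that Akaike's criterion retains the normal model. In large normal samples, ten-fold cross-validation thus reports a non-zero shape at least 18 per cent of the time.

The window of Theorem \ref{t:zero} is wide in practice because $c_*$ is small. For $\alpha=1$ and $n=400$ we have $c_*\sqrt n\,\theta^3\approx1.2$. This is consistent with the shrinkage to zero that \citet{ZW24} observed at $\alpha=1$.

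\section{Discussion and Conclusion}

The cross-validated MPLE has the optimal rate over the whole skew normal family, and it is efficient exactly in the range \eqref{range}. Its failure to recover symmetry with probability tending to one is unavoidable for an estimator with this uniform rate. By contiguity, an estimator with that recovery property would also return $\theta=0$ under every $h$ in Theorem \ref{t:zero}. Its Hellinger error would then be at least a constant multiple of $|h|/\sqrt n$, with $h$ arbitrary. This is the phenomenon described by \citet{LP08}.

We have kept $K$ fixed as $n$ grows, so leave-one-out cross-validation is not covered. When $|\alpha_n|$ is of order $n$ or larger, we have obtained the rate of the estimator but not its limit law.

\appendix
\section{Proofs}

The constants $c,C>0$ may change from line to line. Probabilities are outer probabilities where necessary. We write $r=(K-1)/K$. Every assertion is invariant under changes of location and scale and under reflection, and it suffices to prove it along a further subsequence of any subsequence. We may therefore assume that $\theta_n\ge0$ converges in $[0,\infty]$ and that one of four cases holds:
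\begin{center}
\begin{tabular}{lll}
Case 1: & $\theta_n$ is bounded and $\sqrt n\,\theta_n^3\to\infty$, & with $\mu_n=\nu_n=0$;\\
Case 2: & $\alpha_n\to\infty$ and $\alpha_n/n\to0$, & with $\xi_n=\eta_n=0$;\\
Case 3: & $c_*\sqrt n\,\theta_n^3\to h<\infty$, & with $\mu_n=\nu_n=0$;\\
Case 4: & $cn\le\alpha_n\le\infty$, & with $\xi_n=\eta_n=0$.
\end{tabular}
\end{center}

The map $\psi\mapsto f_\psi$ is Hellinger continuous on $\Psi$ by Scheff\'e's lemma. It is injective, because the skewness index is strictly increasing in $\delta\in[-1,1]$. Since $f_\psi$ is at most twice the $N(\xi,\sigma^2)$ density, its affinity with a fixed member of the family tends to zero as $|(\xi,\eta)|\to\infty$. Hence
\begin{equation}\label{ident}
\psi_n\to\psi\ \text{ and }\ H(\psi_n',\psi_n)\to0\quad\Longrightarrow\quad\psi_n'\to\psi .
\end{equation}
We also use Sobolev's inequality on a fixed ball $B\subset\R^3$, namely $\sup_B|\varphi|^2\le C\sum_{|k|\le2}\int_B|\partial^k\varphi|^2$. For a function $\varphi(y,u)$ that is smooth in $u$, it gives
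\begin{equation}\label{sob}
E\sup_{u\in B}\Big|\sum_{i\in[j]}\{\varphi(y_i,u)-E\varphi(y_i,u)\}\Big|^2\le Cn\max_{|k|\le2}\sup_{u\in B}E|\partial_u^k\varphi(y_1,u)|^2 .
\end{equation}

\subsection{Global bounds}

\begin{lemma}\label{l:central}
With $z=(y-\mu)e^{-\nu}$,
\begin{equation}\label{cubic}
\log f_\psi(y)=\log\phi(z)-\nu+\theta^3A(z,\theta),\qquad A(z,0)=c_*(z^3-3z)/\sqrt6 .
\end{equation}
The function $A$ is smooth, and for bounded $\theta$ it and each of its partial derivatives are bounded by a polynomial in $|z|$. In the coordinates $w=(\mu,\nu,g)$ the information matrix is continuous and positive definite. On compact sets of $w$ we have $|\nabla_wf_\psi^{1/2}(y)|\le Ce^{-cy^2}$ and $H(\psi,\psi')\asymp|w-w'|$.
\end{lemma}

\begin{proof}
The log-density of $z$ is $\log v+\log\phi(x)+\log\{2\Phi(\alpha x)\}$, where $v=(1-b^2\delta^2)^{1/2}$ and $x=b\delta+vz$. Insert
\[
\log\{2\Phi(a)\}=ba-\tfrac12b^2a^2+\tfrac16b(2b^2-1)a^3+O(a^4),
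\]
together with $\alpha=\delta+\delta^3/2+O(\delta^5)$ and $x=z+b\delta-b^2\delta^2z/2+O(\delta^4)$. The terms in $\delta$ and $\delta^2$ cancel. The coefficient of $\delta^3$ is $b(2b^2-1)(z^3-3z)/6$, and $b(2b^2-1)=\sqrt6c_*$. All derivatives of $\log\Phi$ have polynomial growth. Taylor's formula with integral remainder now gives \eqref{cubic} and the bounds on $A$.

It follows that $\log f_\psi$ is continuously differentiable in $w$, with $\partial_g\log f_\psi=A+\theta\,\partial_\theta A/3$. This gives the bound on $\nabla_wf_\psi^{1/2}$ and the continuity of the information. At $g=0$ the information is $\operatorname{diag}(e^{-2\nu},2,c_*^2)$. At $g\ne0$, put $x=(y-\xi)/\sigma$ and $\zeta=\phi/\Phi$. The scores for $(\xi,\eta,\theta)$ are non-zero multiples of
\[
x-\alpha\zeta(\alpha x),\qquad x^2-1-\alpha x\zeta(\alpha x),\qquad x\zeta(\alpha x).
\]
Letting $\alpha x\to\infty$ shows that they are linearly independent. Thus $w\mapsto f_\psi^{1/2}$ is an injective $C^1$ map into $L^2$ with injective derivative, and so it is bi-Lipschitz on compact sets.
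\end{proof}

\begin{lemma}\label{l:edge}
Let $D\subset\R^2$ be a compact rectangle. For $\psi,\psi'\in D\times[1,\infty]$, put $\rho=|\xi-\xi'|+|s-s'|$. Then, with $0/0=0$,
\[
H^2(\psi,\psi')\ge c\,d^2,\qquad d^2=(\eta-\eta')^2+\frac{\rho^2}{s+\rho}.
\]
\end{lemma}

\begin{proof}
Suppose that $H/d\to0$ along a sequence of distinct pairs. As $d$ is bounded, \eqref{ident} lets us assume that both points have the same limit. If $s>0$ at the limit, this contradicts Lemma \ref{l:central}. So $s,s',\rho\to0$. A change of location and scale, which alters $d$ by a bounded factor, makes $\xi=\eta=0$. Put $\ell=s+\rho$. Then $\rho\le\sqrt\ell\,d=o(d)$.

On $[1,2]$ the square roots of the two skewing factors tend to one and differ by $O(\rho)$. The square roots of the Gaussian factors are at distance at least $c|\eta'|-C\rho$ in $L^2[1,2]$. Hence $|\eta'|\le C(H+\rho)=o(d)$. In particular $\rho>0$ eventually.

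On $[-2\ell,2\ell]$ the square roots of the Gaussian factors are bounded below and differ by $O(|\eta'|+\rho)$. Substituting $y=\ell x$ gives $H\ge c\sqrt\ell\,\Gamma-o(d)$, where
\[
\Gamma=\big\|\Phi^{1/2}(x/a)-\Phi^{1/2}((x-q)/a')\big\|_{L^2[-2,2]},\qquad(a,a',q)=(s,s',\xi')/\ell .
\]
A zero denominator here gives a step function. The triple lies in the compact set defined by $a,a'\ge0$ and $a+|a-a'|+|q|=1$. On this set $\Gamma$ is continuous and vanishes only at $(1,1,0)$. Near that point $\Gamma\ge c(|a-a'|+|q|)$, because the derivatives of $\Phi^{1/2}((x-q)/a')$ in $q$ and $a'$ are linearly independent. So $\Gamma\ge c\rho/\ell$ on the whole set, and $\rho/\sqrt\ell=o(d)$. Together with $|\eta'|=o(d)$, this contradicts the definition of $d$.
\end{proof}

\begin{lemma}\label{l:global}
Let $L_*$ be any of $L$, $L_j$ and $L_{-j}$. There is a $c>0$ such that, for every sequence $\psi_n\in\Psi$,
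\[
\sup_{\psi\in\Psi}\{L_*(\psi)-L_*(\psi_n)+cnH^2(\psi,\psi_n)\}=O_p(1).
\]
\end{lemma}

\begin{proof}
Take $\xi_n=\eta_n=0$, so that $y_i^2\sim\chi_1^2$. Let $N\asymp n$ be the number of observations in $L_*$.

\emph{Reduction to a compact set.} By Markov's inequality, $L_*(\psi_n)\ge\sum\log\phi(y_i)-O_p(1)$. Thus, with probability tending to one, $L_*(\psi_n)\ge-2N$, the sample mean $\bar y$ lies in $[-1,1]$, and the sample variance exceeds $1/4$. On this event
\[
L_*(\psi)\le-N\big[\eta+\tfrac12e^{-2\eta}\{\tfrac14+(\bar y-\xi)^2\}\big],
\]
which is below $-3N$ for $(\xi,\eta)$ outside a fixed rectangle $D$. Since $H^2\le2$, it remains to treat $\Psi_D=D\times[-\infty,\infty]$.

\emph{Local entropy.} We claim that, for $0<\iota\le1$, the part of $\Psi_D$ in any Hellinger ball of radius $\tau$ is covered by $C\iota^{-5}$ brackets of Hellinger size $C\iota\tau$. We may assume $\tau\le2$. Treat the pieces $|\theta|\le1$, $\theta\ge1$ and $\theta\le-1$ separately. After doubling $\tau$, the centre of the ball may be taken in the piece. On the first piece, Lemma \ref{l:central} gives $C\iota^{-3}$ brackets from a grid in $w$. The third piece is a reflection of the second.

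On the second piece, consider a cell $|\eta-\eta_1|\le\varepsilon$, $|\xi-\xi_1|+|s-s_1|\le\varrho$, with $\varepsilon$ and $\varrho$ bounded. Over this cell,
\begin{equation}\label{cell}
\big\|\sup f_\psi^{1/2}-\inf f_\psi^{1/2}\big\|_{L^2}^2\le C\Big(\varepsilon^2+\frac{\varrho^2}{s_1+\varrho}\Big).
\end{equation}
To see this, note that the Gaussian factor is bounded and contributes $C(\varepsilon^2+\varrho^2)$. If $\varrho\le s_1/2$, the gradient of $\Phi^{1/2}((y-\xi)/s)$ in $(\xi,s)$ is at most $Cs_1^{-1}\exp\{-c(y-\xi_1)^2/s_1^2\}$, which contributes $C\varrho^2/s_1$. If $\varrho>s_1/2$, the same function differs from $1\{y\ge\xi_1\}$ by at most $C\exp\{-c(y-\xi_1)^2/\varrho^2\}$, which contributes $C\varrho$.

By Lemma \ref{l:edge}, a ball centred at $(\xi_0,\eta_0,s_0)$ lies in the set $|\eta-\eta_0|\le C\tau$, $|\xi-\xi_0|+|s-s_0|\le R$, where $R^2/(s_0+R)=C\tau^2$. Cover it by $C\iota^{-5}$ cells centred in the ball, with $\varepsilon=\iota\tau$ and $\varrho=\iota^2R$. Each centre satisfies $s_1+\varrho\ge\iota^2(s_1+R)\ge\iota^2(s_0+R)/2$. Hence \eqref{cell} is at most $C\iota^2\tau^2$, which proves the claim.

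\emph{Peeling.} Put $\varphi_\psi=\log\{(f_\psi+f_{\psi_n})/(2f_{\psi_n})\}$, and let $\mathbb G$ be the empirical process of the $N$ observations. We use Theorem 3.4.4 of \citet{VW96}. It gives $E\varphi_\psi\le-cH^2(\psi,\psi_n)$. For a class of densities within distance $\tau$ of $f_{\psi_n}$, with Hellinger bracketing numbers $N_{[\,]}$, it also gives
\[
E\sup|\mathbb G\varphi_\psi|\le CJ\Big(1+\frac J{\tau^2\sqrt N}\Big),\qquad J=\int_0^\tau\{1+\log N_{[\,]}(x)\}^{1/2}dx .
\]
The claim yields $J\le C\tau$. Let $W_k$ be the supremum of $\sqrt N|\mathbb G\varphi_\psi|$ over $\psi\in\Psi_D$ with $\sqrt NH\le2^k$, where $H=H(\psi,\psi_n)$. Then $EW_k\le C2^k$, so $W=\sum_{k\ge0}2^{-3k/2}W_k=O_p(1)$. By concavity, $\log(f_\psi/f_{\psi_n})\le2\varphi_\psi$. Therefore, on $\Psi_D$,
\[
L_*(\psi)-L_*(\psi_n)\le2W(1+2\sqrt NH)^{3/2}-2cNH^2\le O_p(1)-cNH^2.\qedhere
\]
\end{proof}

The next lemma uses the familiar fact that training error does not exceed cross-validation error; see \citet{KR99} for empirical risk minimisers.

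\begin{lemma}\label{l:cv}
For every $\lambda\ge0$ and any choice of maximisers,
\begin{equation}\label{basic}
L(\hat\psi_\lambda)\ge\sum_jL_j(\hat\psi_{-j,\lambda}).
\end{equation}
The conclusion of Proposition \ref{p:rate} holds along $\psi_n$ if some $\lambda_n^\circ\in[0,\omega_0n]$ satisfies
\begin{equation}\label{witness}
\sum_jL_j(\hat\psi_{-j,\lambda_n^\circ})\ge L(\psi_n)-O_p(1).
\end{equation}
\end{lemma}

\begin{proof}
The function $L-\lambda\pen$ is at least as large at $\hat\psi_\lambda$ as at $\hat\psi_{-j,\lambda}$, and the reverse holds for $L_{-j}-\lambda\pen$. Subtracting gives $L_j(\hat\psi_\lambda)\ge L_j(\hat\psi_{-j,\lambda})$, and summing gives \eqref{basic}. If \eqref{witness} holds at $\lambda_n^\circ$, it holds at $\lambda_{cv}$. Lemma \ref{l:global} for each $L_j$ then gives $n\sum_jH^2(\hat\psi_{-j,\lambda_{cv}},\psi_n)=O_p(1)$. Inequality \eqref{basic} and Lemma \ref{l:global} for $L$ give $nH^2(\hat\psi,\psi_n)=O_p(1)$.
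\end{proof}

\subsection{Local expansions}

In Case 1 let $w=(\mu,\nu,g-g_n)$. In Case 2 let $w=(\xi/\sqrt{s_n},\,\eta,\,(s-s_n)/\sqrt{s_n})$. In both cases let $I_n$ be the information matrix for $w$ at the true value $w=0$, and put $u=(nI_n)^{1/2}w$. Derivatives without a subscript are now taken in $u$, so that $\se_n(\chi)=|\nabla\chi(0)|$. The identity matrix is $\mathrm I$.

\begin{lemma}\label{l:local}
In Cases 1 and 2 the following hold, uniformly for $u$ in any fixed ball.
\begin{enumerate}
\item[(i)] The eigenvalues of $I_n$ lie in $[c,C]$. Any sequence with $H(\psi_n',\psi_n)=O(n^{-1/2})$ eventually has bounded coordinates $u$.
\item[(ii)] We have $\nabla^2L_j(u)=-\mathrm I/K+O_p(\epsilon_n)$. The vectors $\nabla L_j(0)$ converge in law to independent $N(0,\mathrm I/K)$ vectors.
\item[(iii)] For $\chi\in\{\xi,\mu,\eta,\theta\}$ we have $\nabla^2\chi(u)=o\{\se_n(\chi)\}$. Also $\se_n(\theta)\asymp\epsilon_n$, and $\nabla^2\theta(u)=O(\epsilon_n^2)$ unless $\theta_n\to0$.
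\end{enumerate}
\end{lemma}

\begin{proof}
Let $l_u$ be the log-density of one observation, and let $E_u$ denote expectation under it. We verify (i) and (iii) in each case, together with the bounds
\begin{equation}\label{moments}
nE_{u'}|\nabla l_u|^2\le C,\qquad nE_{u'}|\nabla l_u|^3\le C\epsilon_n,\qquad nE_{u'}|\nabla^kl_u|^2\le C\epsilon_n^2\quad(k=2,3,4)
\end{equation}
for $u,u'$ in the ball. We then deduce (ii).

\emph{Case 1.} Here $\epsilon_n\asymp n^{-1/2}\theta_n^{-2}$. Part (i) follows from \eqref{ident} and Lemma \ref{l:central}. On the ball, $\theta/\theta_n\to1$. The first derivatives of the log-density in $w$ are smooth in $(\mu,\nu,\theta)$, and $\partial_g=(3\theta^2)^{-1}\partial_\theta$. A derivative of order $k\ge2$ in $w$ is therefore bounded by $\theta_n^{4-3k}$ times a polynomial in $|y|$. Since
\[
n^{-k/2}\theta_n^{4-3k}\asymp n^{-1/2}\epsilon_n(\sqrt n\,\theta_n^3)^{2-k},
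\]
we obtain \eqref{moments}. For (iii), $\mu$ is linear in $w$, while
\[
\theta=g^{1/3},\qquad\xi=\mu-e^\nu b\delta(1-b^2\delta^2)^{-1/2},\qquad\eta=\nu-\tfrac12\log(1-b^2\delta^2).
\]
Their gradients in $w$ have exact orders $\theta_n^{-2}$, $\theta_n^{-2}$ and $\theta_n^{-1}$. Their Hessians are $O(\theta_n^{-5})$, $O(\theta_n^{-5})$ and $O(\theta_n^{-4})$. Part (iii) follows because $\sqrt n\,\theta_n^3\to\infty$.

\emph{Case 2.} Here $s_n=1/\alpha_n$ and $\epsilon_n\asymp(ns_n)^{-1/2}\to0$. With $x=y/s_n$, the logarithm of the skewing factor is
\[
\log\Phi\Big(\frac{x-w_1/\sqrt{s_n}}{1+w_3/\sqrt{s_n}}\Big).
\]
For $|w|\le\sqrt{s_n}/2$, its derivatives of order $k\ge1$ in $w$ are at most $Cs_n^{-k/2}(1+|x|)^Ce^{-cx_+^2}$. The densities in this region are at most $Ce^{-cx_-^2}$. Here $x_\pm$ are the positive and negative parts of $x$. The derivatives of the logarithm of the Gaussian factor have bounded moments. As $dy=s_n\,dx$, under any of these densities,
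\begin{equation}\label{layer}
E|\nabla_w^k\log f_\psi|^p\le Cs_n^{1-kp/2}\qquad(1\le k\le4,\ p=2,3).
\end{equation}
In particular $I_n\le C\,\mathrm I$. For fixed $n$ and $w\to0$ we have $H^2=w^TI_nw/4+o(|w|^2)$, while Lemma \ref{l:edge} gives $H^2\ge c|w|^2$. Hence $I_n\ge c\,\mathrm I$. These two bounds on $I_n$ use only $0<s_n\to0$.

If $H=O(n^{-1/2})$, then \eqref{ident} and Lemma \ref{l:edge} give $\eta=O(n^{-1/2})$ and $\rho=O\{(s_n/n)^{1/2}+n^{-1}\}$. Since $ns_n\to\infty$, this proves (i). A fixed ball in $u$ eventually lies in $|w|\le\sqrt{s_n}/2$, so \eqref{layer} implies \eqref{moments}. For (iii), $\xi$ and $\eta$ are linear in $w$. The mean $\mu=\xi+be^{2\eta}(e^{2\eta}+s^2)^{-1/2}$ has a bounded Hessian in $w$ and a gradient bounded away from zero. Finally, $\theta=\operatorname{arcsinh}(e^\eta/s)$ has gradient of exact order $s_n^{-1/2}$ and Hessian $O(s_n^{-1})$.

\emph{Proof of (ii).} By \eqref{sob} and \eqref{moments}, $\nabla^2L_j(u)$ differs from its mean by $O_p(\epsilon_n)$, uniformly on the ball. The Cauchy--Schwarz inequality gives
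\[
n(E_u-E_0)\nabla^2l_u=n\int_0^1E_{au}\{(u^T\nabla l_{au})\nabla^2l_u\}\,da=O(\epsilon_n).
\]
The matrix $-nE_u\nabla^2l_u=nE_u\nabla l_u\nabla l_u^T$ equals $\mathrm I$ at $u=0$. Its derivative is bounded by $CnE_u(|\nabla l_u||\nabla^2l_u|+|\nabla l_u|^3)=O(\epsilon_n)$. This proves the first assertion. The second follows from Lyapunov's theorem and \eqref{moments}.
\end{proof}

In Case 3 we use instead $u=(\sqrt n\,\mu,\sqrt{2n}\,\nu,c_*\sqrt n\,\theta^3)$, so that $u=0$ is the standard normal law. Write $\bar u=(u_1,u_2)$.

\begin{lemma}\label{l:window}
In Case 3, uniformly for $u$ in any fixed ball,
\begin{align}
L_j(\bar u,0)-L_j(0)&=K^{-1}(U_{jn}^T\bar u-|\bar u|^2/2)+o_p(1),\label{lan1}\\
L_j(u)-L_j(\bar u,0)&=K^{-1}u_3\{X_{jn}-u_3/2+o_p(1)\}.\label{lan2}
\end{align}
Here $U_{jn}=O_p(1)$, and $(X_{jn})_j$ converges in law to $(X_j)_j$. All full-sample and training fits, for all $\lambda\ge0$, lie in a ball $|u|\le M_n$ with $M_n=O_p(1)$.
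\end{lemma}

\begin{proof}
Work first under the standard normal law. Equation \eqref{lan1} is the usual expansion of the normal likelihood. By \eqref{cubic}, the left side of \eqref{lan2} is $u_3(c_*\sqrt n)^{-1}\sum_{i\in[j]}A(z_i,\theta)$. Apply \eqref{sob} to the gradient of $A(z_i,\theta)$ in $(\mu,\nu,\theta)$. It shows that $n^{-1/2}\sum_{i\in[j]}(A-EA)$ is Lipschitz near the origin with constant $O_p(1)$. This centred sum therefore equals $c_*X_{jn}/K+o_p(1)$, where
\[
X_{jn}=K(6n)^{-1/2}\sum_{i\in[j]}(y_i^3-3y_i).
\]
The derivatives of $EA(z_1,\theta)$ in $\mu$ and $\nu$ vanish at the origin, so $EA(z_1,\theta)=EA(y_1,\theta)+o(n^{-1/2})$. Expand the identity $E\exp\{\theta^3A(y_1,\theta)\}=1$, using $|e^a-1-a-a^2/2|\le|a|^3(1+e^a)$. This gives $EA(y_1,\theta)=-c_*^2\theta^3/2+o(\theta^3)$, which proves \eqref{lan2}.

Every fit has log-likelihood, on its own sample, at least that of $u=0$, where the penalty vanishes. Lemmas \ref{l:global} and \ref{l:central}, with \eqref{ident}, give the bound $M_n$. Finally, \eqref{lan2} shows that the log-likelihood ratio of $\psi_n$ is $hK^{-1}\sum_jX_{jn}-h^2/2+o_p(1)$. Le Cam's first and third lemmas transfer the bounds to $\psi_n$ and shift the limiting mean of each $X_{jn}$ to $h$.
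\end{proof}

\subsection{Proofs of the results in Section 3}

\begin{proof}[Proof of Proposition \ref{p:rate}]
In Cases 1 and 2, the training MLEs have $u=O_p(1)$ by Lemmas \ref{l:global} and \ref{l:local}(i). Lemma \ref{l:local}(ii) then gives \eqref{witness} with $\lambda_n^\circ=0$. Case 3 follows from Lemmas \ref{l:window} and \ref{l:central}.

In Case 4 a training MLE may give zero density to a validation point, so we need a different $\lambda_n^\circ$. Here $s_n\le C/n$. For $M\ge1$ let
\[
B_M=\{\psi:\ |\xi|\le M/n,\ |\eta|\le M/\sqrt n,\ M^{-1}\le ns\le M\}.
\]
For $\psi\in B_M$ we bound $E\log(f_{\psi_n}/f_\psi)$. Since $Ey_1^2=1$, the Gaussian factors contribute $O(\eta^2+|\xi|)$. The logarithm of the true skewing factor is non-positive. With $x=ny$, the remaining term is at most
\[
\frac Cn\int e^{-cx_-^2}\,\Big|\log\Phi\Big(\frac{x-n\xi}{ns}\Big)\Big|\,dx\le\frac{C_M}n .
\]
So $\Lambda=L_*(\psi)-L_*(\psi_n)$ has $E\Lambda\ge-C_M$ and $E\Lambda_+\le Ee^\Lambda\le1$. Therefore
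\begin{equation}\label{kl}
\sup_{\psi\in B_M}E|L_*(\psi)-L_*(\psi_n)|\le C_M+2 .
\end{equation}

Let $\theta^\circ=\operatorname{arcsinh}n$ and $\lambda_n^\circ=1/\pen'(\theta^\circ)$, which is bounded by (C). Put $Q(\theta)=\lambda_n^\circ\{\pen(\theta)-\pen(\theta^\circ)\}$. Condition (C) gives
\[
Q(\theta^\circ+v)\ge cv_+-Cv_-\quad(v\ge-\theta^\circ),\qquad\inf_\theta Q(\theta)\ge-C\log n .
\]
Let $\tilde\psi$ be a maximiser of $L_{-j}-\lambda_n^\circ\pen$ chosen from the training data alone. Compare it with $(0,0,\theta^\circ)\in B_1$. By \eqref{kl} and Lemma \ref{l:global},
\begin{equation}\label{edgefit}
cnH^2(\tilde\psi,\psi_n)+Q(\tilde\theta)\le O_p(1).
\end{equation}
Thus $H(\tilde\psi,\psi_n)=o_p(1)$, and by \eqref{ident} Lemma \ref{l:edge} applies with probability tending to one. With $v=\tilde\theta-\theta^\circ$ we have $n\tilde s\asymp e^{-v}$. As $\rho^2/(s_n+\rho)\ge\rho-s_n\ge\tilde s-2s_n$, inequality \eqref{edgefit} gives
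\[
ce^{-v}+cv_+-Cv_-\le O_p(1).
\]
Hence $v=O_p(1)$, and then $nH^2(\tilde\psi,\psi_n)=O_p(1)$. By Lemma \ref{l:edge} again, $\lim_M\liminf_nP(\tilde\psi\in B_M)=1$. Fold $j$ is independent of $\tilde\psi$, so \eqref{kl} gives $L_j(\tilde\psi)\ge L_j(\psi_n)-O_p(1)$. Since $L_j(\hat\psi_{-j,\lambda_n^\circ})\ge L_j(\tilde\psi)$, condition \eqref{witness} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Sufficiency.} Under \eqref{range} we are in Case 1 or 2. Put
\[
q(u)=\frac{\pen\{\theta(u)\}-\pen(\theta_n)}{\pen'(\theta_n)\se_n(\theta)},\qquad t=\lambda_{cv}\pen'(\theta_n)\se_n(\theta).
\]
Then $\lambda_{cv}\pen=tq+\text{const}$, and $a=\nabla q(0)$ is a deterministic unit vector.

If $\theta_n$ is bounded away from zero, condition (C) and Lemma \ref{l:local}(iii) give $\nabla^2q=O(\kappa_n)$ on bounded sets, with $\kappa_n=\epsilon_n$. If $\theta_n\to0$, then $\theta^3$ is affine in $u$, so $\nabla^2\theta=-2\nabla\theta\nabla\theta^T/\theta$. Also $\pen''(\theta)-2\pen'(\theta)/\theta\to-2$. Hence, on bounded sets,
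\begin{equation}\label{concave}
\nabla^2q=-\kappa_n\{aa^T+o(1)\},\qquad\kappa_n=\se_n(\theta)/\theta_n\asymp(\sqrt n\,\theta_n^3)^{-1}.
\end{equation}
In this second situation $\epsilon_n=o(\kappa_n)$. In both situations $\kappa_n\to0$.

Let $u_j$ and $v_j$ be the coordinates of the $j$th training fit at $\lambda_{cv}$ and at $0$. They are $O_p(1)$ by Proposition \ref{p:rate} and Lemmas \ref{l:global} and \ref{l:local}(i). With probability tending to one they satisfy $\nabla L_{-j}(u_j)=t\nabla q(u_j)$ and $\nabla L_{-j}(v_j)=0$. Put $\Delta=\nabla L(0)$ and $\Delta_j=\nabla L_{-j}(0)/r$. Note the exact identity
\begin{equation}\label{cancel}
\sum_j(\Delta_j-\Delta)=0 .
\end{equation}
Lemma \ref{l:local}(ii) gives
\[
v_j=\Delta_j+O_p(\epsilon_n),\qquad\nabla L_j(v_j)=\Delta-\Delta_j+O_p(\epsilon_n),\qquad u_j-v_j=-\frac tr\{\nabla q(u_j)+O_p(\epsilon_n)\}.
\]
Expand each $L_j$ about $v_j$, and use $\cv(\lambda_{cv})\le\cv(0)$. Since $|\nabla q(u_j)|=1+o_p(1)$,
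\begin{equation}\label{key}
0\le\sum_j\{L_j(u_j)-L_j(v_j)\}=\frac tr\Big\{\sum_j(\Delta_j-\Delta)^T\nabla q(u_j)+O_p(\epsilon_n)\Big\}-\frac{t^2}{2r^2}\{1+o_p(1)\}.
\end{equation}
We have $\nabla q(u_j)=a+O_p(\kappa_n)$, and the contribution of $a$ vanishes by \eqref{cancel}. Thus $t=O_p(\kappa_n)$.

If $\theta_n\to0$, it follows that $u_j=\Delta_j+o_p(1)$. By \eqref{concave} and \eqref{cancel}, the coefficient of $t/r$ in \eqref{key} is
\[
-\kappa_n\Big[\sum_j\{a^T(\Delta_j-\Delta)\}^2+o_p(1)\Big].
\]
By Lemma \ref{l:local}(ii), the sum converges in law to $K(K-1)^{-2}\chi^2_{K-1}$, which is positive almost surely. So \eqref{key} forces $t=0$ with probability tending to one. This proves (iii).

In both situations we now have $t=O_p(\epsilon_n)$, which proves (i). The coordinates $\hat u$ of $\hat\psi$ are $O_p(1)$ and satisfy $\nabla L(\hat u)=t\nabla q(\hat u)$. Hence $\hat u=\Delta+O_p(\epsilon_n)$. The same expansion holds for the MLE, and $\Delta$ converges in law to $N(0,\mathrm I)$. Lemma \ref{l:local}(iii) now gives (ii) and efficiency.

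\emph{Necessity.} If \eqref{range} fails, some subsequence is in Case 3 or 4. In Case 3 we use Theorem \ref{t:zero}(ii), whose proof does not rely on the present theorem. It shows that $(\hat\theta-\theta_n)/\se_n(\theta)$ has an atom whose mass is bounded away from zero. This rules out a continuous limit law.

In Case 4, the lower bound on $I_n$ obtained after \eqref{layer} gives $\se_n(\xi)\le C(s_n/n)^{1/2}\le C/n$. The density $f=f_{\psi_n}$ is log-concave and bounded by one. Hence $\int\min\{f(y),f(y-v)\}\,dy\ge1-v$ for $v>0$, and the corresponding integral for the $n$-fold products is at least $(1-v)^n$ when $v\le1$. Take $v=2x/n$, and test $\xi=0$ against $\xi=v$ by rejecting when $\hat\xi\ge x/n$. By equivariance, the sum of the two error probabilities is at most $P(n|\hat\xi|\ge x)$. Therefore
\[
\liminf_nP(n|\hat\xi|\ge x)\ge e^{-2x}\qquad(x>0).
\]
Efficiency would bound the left side by $2\Phi(-x/C)$, which is smaller than $e^{-2x}$ for large $x$.
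\end{proof}

\begin{proof}[Proof of Proposition \ref{p:limit}]
We first record the standard properties of the bridge threshold. The map $\T_t$ is odd. For $x,t>0$, zero is a minimiser exactly when $x\le\min_{v>0}(v/2+tv^{-1/3})$. This minimum is $\beta(t)$ and is attained at $v=\beta(t)/2$. For $x\ge\beta(t)$, the non-zero minimiser is the root $v\ge\beta(t)/2$ of $x=v+\frac23tv^{-1/3}$. This root is continuous in $(x,t)$. As $x$ increases, $v$ increases, $x-v$ decreases from $\beta(t)/2$, and $v/x$ increases from $1/2$.

The vector $x=(x_j)$ has a density, so we may assume that the $|x_j|$ are distinct and non-zero. The non-zero admissible vectors then form a compact set, and $m$ is attained. Put $S=K^{-1}\sum_j(x_j-Z)^2$ and $d_j=x_j-T_j$. From $\sum_kx_k=KZ$ and $X_j=KZ-(K-1)x_j$ we get
\begin{align}
G(T)&=\sum_jT_j^2+2(K-1)\sum_jT_jx_j-2\sum_jT_j\sum_kx_k,\label{G1}\\
G(T)-G(x)&=\sum_jd_j^2-2K\sum_jd_j(x_j-Z),\qquad G(x)=K\{(2K-1)S-Z^2\}.\label{G2}
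\end{align}
Also $Z\sim N(h,1)$ and $(K-1)^2S\sim\chi^2_{K-1}$ are independent, so $Z^2/\{(K-1)S\}$ has distribution function $F_{K,h}$. Since $x$ is admissible, $m\le G(x)$. This proves the upper bound.

\emph{The lower bound.} Suppose that $T\ne0$ is admissible and $G(T)\le0$. By \eqref{G1}, $\sum T_j$ and $\sum x_k$ are non-zero and have the same sign, say positive. Let $J=\{j:x_j>0\}$. If $|J|\le K-1$, Chebyshev's sum inequality gives
\[
\sum_jT_j\sum_kx_k\le\sum_{j\in J}T_j\sum_{k\in J}x_k\le(K-1)\sum_jT_jx_j ,
\]
and then $G(T)>0$. Hence all $x_j$ are positive. In particular, $m>0$ whenever the $x_j$ have mixed signs. Using $T_j^2\ge T_jx_j/2$ in \eqref{G1}, we also find
\begin{equation}\label{wmean}
\frac{\sum T_jx_j}{\sum T_j}\le Z+\frac{3Z}{4K-3}.
\end{equation}
The ratio $T_j/x_j$ is non-decreasing in $x_j$. By Chebyshev's inequality with weights $x_j$, the left side of \eqref{wmean} is at least $\sum x_j^2/\sum x_j=Z+S/Z$. So $m\le0$ implies $3Z^2\ge(4K-3)S$, which proves the lower bound.

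\emph{No atom at zero.} The event $G(x)=0$ is null. Suppose that $m=0<G(x)$, with the minimum attained at $(t,T)$. By symmetry assume that all $x_j$ are positive and that $x_1$ is the smallest. If no $T_j$ were zero, $d_j$ would be non-increasing in $x_j$, and \eqref{G2} would give $G(T)\ge G(x)>0$. Thus $T_1=0$. If $x_1=\beta(t)$, replacing $T_1$ by $x_1/2$ would lower $G$, because $X_1\ge x_1$. Thus $x_1<\beta(t)$.

Now increase $x_1$ slightly, keeping the other $x_j$ fixed. The vector $T$ remains admissible, and \eqref{G1} strictly decreases, so $m$ becomes negative. On each line parallel to the first axis, the points under consideration are therefore isolated from the right, and hence countable. Fubini's theorem gives $P(m=0)=0$.

\emph{Two folds.} If $x_1x_2>0$, symmetry and homogeneity reduce the problem to $x=(\varrho,1)$ with $0<\varrho<1$. An admissible vector with no zero entry has $G\ge G(x)=1-4\varrho+\varrho^2$. The other non-zero ones are $(0,T_2)$ with $T_2\ge1/2$, the value $1/2$ included, and have $G=T_2(T_2-2\varrho)$. So $m>0$ exactly when $\varrho<1/4$. For $h=0$ the direction of $x$ is uniform, which gives $p_2(0)=\frac12+4\arctan(\frac14)/(2\pi)$.

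\emph{Many folds.} We can write $x_j-Z=\sqrt K(e_j-\bar e)/(K-1)$ with independent standard normal $e_j$. As $K\to\infty$, with probability tending to one,
\[
\max_j|x_j-Z|<|Z|/2,\qquad K^{-1}\sum_j(x_j-Z)_+>3|Z|/(4K-3).
\]
Work on this event with, by symmetry, $Z>0$. Let $T\neq0$ be admissible at $t$. If $\beta(t)\ge Z$, then $T$ is supported on $\{j:x_j>Z\}$. Chebyshev's inequality on this set shows that \eqref{wmean} fails, so $G(T)>0$. If $\beta(t)<Z$, put $d_*=Z-\T_t(Z)\le Z/2$. Then $(d_j-d_*)(x_j-Z)\le0$ for every $j$: use monotonicity when $T_j\ne0$, and $Z/2<d_j=x_j<Z$ when $T_j=0$. By \eqref{G2}, $G(T)\ge G(x)$. Hence on this event $m>0$ exactly when $Z^2<(2K-1)S$, and $(2K-1)S\to2$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:zero}]
By Lemma \ref{l:window} and the almost sure representation theorem, we may pass to a subsequence on which the following hold almost surely. The variables $U_{jn}$ converge, $X_{jn}\to X_j$, the radii $M_n$ are eventually bounded, and the remainders in \eqref{lan1} and \eqref{lan2} tend to zero on every ball. Fix such a realisation, with $m\ne0$ and with the $|x_j|$ distinct and non-zero. Constants may now depend on the realisation.

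For any sequence $\lambda_n$, put $t_n=\lambda_n/(c_*^2n)^{1/3}$. Then $\lambda_n\pen(\theta)=t_n|u_3|^{2/3}\{1+o(1)\}$, uniformly on balls. Comparing a fit $u$ with $(\bar u,0)$ in \eqref{lan2} shows that every full-sample or training fit satisfies
\begin{equation}\label{gap}
u_3=0\qquad\text{or}\qquad|u_3|\ge ct_n^3 .
\end{equation}
Suppose that $t_n\to t\in[0,\infty]$, and set $\T_\infty(x)=\{0\}$. For $t<\infty$ the penalised criteria converge uniformly on balls, and for $t=\infty$ we can use \eqref{gap}. Every limit point of the third coordinate of the full-sample fit therefore lies in $\T_t(Z)$. For the $j$th training fit, every limit point $T_j$ of the third coordinate lies in $\T_{t/r}(x_j)$. The first two coordinates have limits that do not depend on $t$. Consequently, along a subsequence on which the training fits converge,
\begin{equation}\label{cvlimit}
K\cv(\lambda_n)+L(0)\to C_0+G(T)/(2K),
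\end{equation}
where $C_0$ does not depend on the sequence $\lambda_n$. Part (i) follows from the description of the full-sample limit, from \eqref{gap}, and from $P\{|Z|=\beta(t)\}=0$.

Now take $\lambda_n=\lambda_{cv}$. Let $(t,T,v)$ be any joint limit point of $t_n$, the third coordinates of the training fits, and the third coordinate of the full-sample fit.

\emph{Suppose that $m<0$.} An admissible vector at a threshold is a one-sided limit of admissible vectors away from thresholds. So there is a $t'$ at which all the sets $\T_{t'/r}(x_j)$ are singletons and $G<0$. Comparing $\lambda_{cv}$ with $t'(c_*^2n)^{1/3}$ in \eqref{cvlimit} gives $G(T)<0$, and hence $t<\infty$. The proof of \eqref{basic} applies to the limiting fold criteria $K^{-1}(X_jv-v^2/2)$ with penalty $t|v|^{2/3}$. It gives
\[
Zv-v^2/2\ge-G(T)/(2K)>0 .
\]
So $v\ne0$ for every limit point, and $\hat\theta\ne0$ for all large $n$. As $P(m=0)=0$, this proves the upper bound in (ii).

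\emph{Suppose that $m>0$.} Comparison with $\lambda=\omega_0n$ in \eqref{cvlimit} gives $G(T)\le0$, so $T=0$ and $\beta(t/r)\ge\max_j|x_j|>0$. By \eqref{gap}, all training fits at $\lambda_{cv}$ have $\theta=0$ for large $n$. They are then the normal MLEs, and they are the unique training fits for every larger $\lambda$. Thus $\cv$ is constant on $[\lambda_{cv},\omega_0n]$. Its largest minimiser is $\omega_0n$, where the full-sample fit has $\theta=0$ by \eqref{gap}. This proves (iii).

Finally, consider the event that the $x_j$ have mixed signs and $|Z|<r^{3/4}\max_j|x_j|$. It has positive probability, and $m>0$ on it. For any choice of $\lambda_{cv}$ we then have $\beta(t)=r^{3/4}\beta(t/r)>|Z|$. So $v=0$ and $t>0$, and \eqref{gap} gives $\hat\theta=0$ for all large $n$. This proves the lower bound in (ii).
\end{proof}

\end{document}
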